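# Sufficient linear complementarity problems of bounded bandwidth or treewidth are solvable in quasi-polynomial time

Claude

*Autonomous unpublished manuscript*

**Keywords:** Sufficient linear complementarity problems; Handicap; Interior-point algorithm; Wide neighbourhood; Banded matrices; Cycle rank

## Abstract

The known complexity bounds of interior-point algorithms for $P_*(\kappa)$-linear complementarity problems are polynomial in $\kappa$, which can be exponential in the input length $L$. We replace this dependence by a power of $\log\kappa$. The exponent is the depth $d$ of a given recursive dissection of the zero pattern of the matrix $M$.

Started in the wide neighbourhood of the central path, our interior-point algorithm halves the duality gap using $O\big(dn^3+n^2(Cd\log(n+\kappa))^d\big)$ arithmetic operations, where $C$ depends only on the neighbourhood. An exact variant needs neither a starting point nor $\kappa$, and runs in time $L^{O(d)}$.

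Hence, whatever the handicap, a sufficient problem is solvable in time $L^{O(\log n)}$ if $M$ has fixed treewidth, or a fixed half-bandwidth on one side of the diagonal. The time is polynomial if the cycle rank is fixed, or if $M+M^T$ has at most one negative eigenvalue. We do not obtain polynomial time for fixed bandwidth.

## 1. Introduction

*Linear complementarity problems* (LCPs) contain linear and convex quadratic optimization, as well as many equilibrium models [1]. They are NP-complete even for matrices with nonnegative principal minors [2]. The theory of *interior-point algorithms* (IPAs) therefore concentrates on the *sufficient* matrices of Cottle, Pang and Venkateswaran [3]. By a theorem of Väliaho [4], these are the matrices belonging to one of the classes $P_*(\kappa)$ of Kojima et al. [2]. The smallest such $\kappa$ is the *handicap*. It can be exponential in the input length [5], and no polynomial algorithm is known for sufficient LCPs.

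Illés, Rigó and Török [6], building on Potra and Liu [7], analysed a predictor-corrector IPA in a wide neighbourhood. Their iteration bound is linear in $\kappa$. On Csizmadia's matrix, whose handicap is $2^{2n-8}-1/4$, they observed only about $n/5$ iterations. They asked for better complexity results for such special matrices.

There has been recent progress on the role of $\kappa$. Ma, Végh and Vladu [8] reduced the dependence to $\sqrt{1+\kappa}$, and pointed to logarithmic dependence as the goal. E.-Nagy and Végh [9] replaced $\kappa$ by the *optimized handicap*, the best value attainable by rescaling the rows. This value is zero for Csizmadia's matrix, but it can be exponential in the input length already for $3\times3$ matrices. Thus both bounds remain exponential for banded matrices.

Results that use only the zero pattern are scarce. Gärtner and Sprecher [10] solved LCPs with Hessenberg $P$-matrices in polynomial time. They showed why their method fails with two nonzero superdiagonals, and asked about an arbitrary fixed bandwidth or half-bandwidth. We know of no published subexponential bound for these classes.

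In this paper we show that the dependence on the handicap can be controlled by the cycle structure of the matrix. Csizmadia's matrix is triangular, so its digraph has no cycles. In general, we count the nested deletions of indices needed to destroy all cycles. Each deletion costs a factor that is logarithmic in $\kappa$. For sufficient LCPs with integer data we obtain the following deterministic bounds.

| Structure of $M$ | Time for an exact solution |
|---|---|
| $M_{ij}=0$ for $j>i+t$, where $t\ge1$, other entries arbitrary | $L^{O(t\log n)}$ |
| fixed treewidth | $L^{O(\log n)}$ |
| planar graph | $L^{O(\sqrt n)}$ |
| fixed cycle rank | polynomial |
| $M+M^T$ has at most one negative eigenvalue | polynomial |

The first row answers the question of Gärtner and Sprecher with quasi-polynomial instead of polynomial time, and does so for all sufficient matrices.

Several ingredients come from other fields. Recursive separators go back to nested dissection [11]. Nested bisection is a standard way of computing fixed points of contractions [12,13]. For stochastic games, it was applied to feedback vertex sets by Auger, Coucheney and Strozecki [14] and to tree decompositions by Chatterjee et al. [15]. The latter quasi-polynomial algorithm is the closest predecessor of our exact variant. Section 7 uses the one-parameter search of Adsul et al. [16] for rank-one games.

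For LCPs there is no contraction property to control the errors. Our main technical point is that the $P_*(\kappa)$ inequality bounds the ratio between the search range and the required precision, independently of the size of the entries of $M$.

Section 2 recalls the matrix classes, and Section 3 introduces dissections. The new IPA is described in Section 4 and analysed in Section 5. Section 6 treats unknown handicap and exact solutions. Section 7 concerns special matrices, and Section 8 concludes.

Products and quotients of vectors, and scalar functions of vectors, are taken componentwise. The all-one vector is $\mathbf e$, the unit vectors are $\mathbf e_j$, and the identity matrix is $E$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $a^+=\max\{a,0\}$, and $M_{IJ}$ for the submatrix with rows $I$ and columns $J$. We assume $n\ge3$.

## 2. Linear complementarity problems and matrix classes

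Given $M\in\mathbb R^{n\times n}$ and $\mathbf q\in\mathbb R^n$, the problem $LCP(M,\mathbf q)$ asks for vectors satisfying
$$\mathbf s=M\mathbf x+\mathbf q,\qquad \mathbf x,\mathbf s\ge\mathbf 0,\qquad \mathbf{xs}=\mathbf 0.$$
Let $\mathcal F$ be the set defined by the first two conditions, and let $\mathcal F^+$ consist of its strictly positive points. For $\beta\in(0,1)$, the *wide neighbourhood* is
$$\mathcal D(\beta)=\{(\mathbf x,\mathbf s)\in\mathcal F^+:\ \mathbf{xs}\ge\beta\mu\mathbf e\},\qquad\mu=\mathbf x^T\mathbf s/n.$$

**Definition 2.1.** (Kojima et al. [2]) A matrix $M$ is a *$P_*(\kappa)$-matrix* if, for every $\mathbf y$, the numbers $p_i=y_i(M\mathbf y)_i$ satisfy
$$\sum_ip_i+4\kappa\sum_ip_i^+\ge0.$$
The least such $\kappa\ge0$ is denoted by $\hat\kappa(M)$.

We use the definition in the following form.

**Lemma 2.2.** Let $M$ be a $P_*(\kappa)$-matrix and $\rho\ge1+4\kappa$. If $\mathbf y(M\mathbf y)\le\mathbf a-\mathbf c$ with $\mathbf a,\mathbf c\ge\mathbf 0$, then $\mathbf e^T\mathbf c\le\rho\,\mathbf e^T\mathbf a$.

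**Proof.** Substitute $p_i\le a_i-c_i$ and $p_i^+\le a_i$ in Definition 2.1. □

A *$P$-matrix* (*$P_0$-matrix*) has positive (nonnegative) principal minors. We need the following known facts.

* **(F1)** If $M$ is a $P_*(\kappa)$-matrix, then so are its principal submatrices, the matrices $XMX$ with $X$ positive diagonal [2], and $M^T$ ([17]; see also [8, Theorem 2.6]).
* **(F2)** If $M$ is sufficient and $\mathcal F^+\neq\emptyset$, then for every $\nu>0$ a unique point of $\mathcal F^+$ satisfies $\mathbf{xs}=\nu\mathbf e$ [2].
* **(F3)** A sufficient matrix is a $P_0$-matrix, and its LCP is solvable whenever $\mathcal F\ne\emptyset$ [3].
* **(F4)** If $M$ is a $P_0$-matrix, then $M+\delta E$ is a $P$-matrix for all $\delta>0$. For a $P$-matrix $N$, every $\mathbf y\ne\mathbf 0$ has an index with $y_i(N\mathbf y)_i>0$. Moreover, $LCP(N,\mathbf q)$ has a unique solution, which is continuous and piecewise linear in $\mathbf q$ [1].

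## 3. Dissections of a matrix

**Definition 3.1.** The empty index set has a *dissection* of depth $0$. For $d\ge1$, a dissection of depth at most $d$ of a nonempty index set $I$ consists of:

1. a partition of $I$ into nonempty *blocks* $I_1,\dots,I_m$ with $M_{I_aI_b}=0$ for $a<b$;
2. for each block, a *pivot* $j_a\in I_a$ and a dissection of $I_a\setminus\{j_a\}$ of depth at most $d-1$.

A dissection of $M$ is a dissection of $\{1,\dots,n\}$.

Consider the digraph with an arc $i\to j$ whenever $i\ne j$ and $M_{ij}\ne0$. The least depth of a dissection is one more than the *cycle rank* of this digraph, a notion due to Eggan [18]. Treewidth and planarity refer to the underlying undirected graph.

**Lemma 3.2.** A dissection can be found in polynomial time, with depth at most:

(a) $t\lceil\log_2(n+1)\rceil$, if $t\ge1$ and $M_{ij}=0$ for all $j>i+t$, or for all $i>j+t$;

(b) $(w+1)\lceil\log_2(n+1)\rceil$, if the treewidth is at most a fixed number $w$;

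(c) $O(\sqrt n)$, if the graph is planar;

(d) $r+1$, if the cycle rank is at most a fixed number $r$.

**Proof.** Taking $m=1$ repeatedly, we can remove any $k$ indices at the cost of depth $k$. If the remaining indices split into parts in block triangular order, dissections of the parts can be concatenated without increasing the depth.

In case (a), remove $t$ consecutive indices from the middle. This leaves two intervals of at most half the size, and one of the two off-diagonal blocks between them is zero.

In case (b), compute a tree decomposition [19]. Every induced subgraph has a bag whose removal leaves components of at most half its size.

In case (c), use the planar separator theorem [20]. The separator sizes along the recursion are bounded by a geometric series.

In case (d), take the strongly connected components as blocks and try all pivots recursively. This takes time $n^{O(r+1)}$. □

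## 4. New large-update interior-point algorithm

Let $M$ be a $P_*(\kappa)$-matrix with a dissection of depth $d$. Fix $\rho\ge1+4\kappa$ and define
$$\omega=\frac{8\rho n}{\beta},\qquad K=16\omega^2,\qquad\Gamma=\rho K,\qquad Q=2K\Gamma.\tag{4.1}$$
The range and the tolerance at level $\ell$ of the recursion, and the number of bisection steps, are
$$R_\ell=Q^{6\ell+1},\qquad\eta_\ell=\frac{1-\beta}{Q^{8\ell+2}},\qquad T=\left\lceil\log_2\frac{Q^{14d}}{1-\beta}\right\rceil.\tag{4.2}$$
These choices give
$$2^{-T}R_\ell\le\eta_{\ell+1}\qquad(0\le\ell<d).\tag{4.3}$$

### 4.1. The centering equation

Let $(\mathbf x,\mathbf s)\in\mathcal D(\beta)$ and put
$$X=\operatorname{diag}(\mathbf x),\qquad\mathbf u=\mathbf{xs}/\mu,\qquad A=XMX/\mu.$$
The matrix $A$ is a $P_*(\kappa)$-matrix with the same zero pattern as $M$. We seek the next iterate in the form
$$\mathbf x'=\mathbf x(\mathbf e+\mathbf y),\qquad\mathbf s'=\mathbf s+MX\mathbf y.\tag{4.4}$$
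It satisfies $\mathbf s'=M\mathbf x'+\mathbf q$ and
$$\mathbf x'\mathbf s'/\mu=(\mathbf e+\mathbf y)(\mathbf u+A\mathbf y).\tag{4.5}$$
Our target for this product is $\mathbf e/4$.

Let $h(\xi)=-1/(4\xi)$ on $[1/(2\omega),2\omega]$, and extend $h$ to $\mathbb R$ by its tangents at the endpoints. Put $f(v)=h(1+v)+1/4$. Then $f(0)=0$, and all difference quotients of $f$ lie in $[1/K,K]$. The *centering equation* is
$$A\mathbf y+f(\mathbf y)=\mathbf e/4-\mathbf u.\tag{4.6}$$

**Lemma 4.1.** Equation (4.6) has a solution $\mathbf y^*$ with $1/\omega\le1+y_i^*\le\omega$ for all $i$. In particular, $\|\mathbf y^*\|\le R_0$.

**Proof.** By (F2), there is a point $(\mathbf x^*,\mathbf s^*)\in\mathcal F^+$ with $\mathbf x^*\mathbf s^*=\mu\mathbf e/4$. Put $\boldsymbol\xi=\mathbf x^*/\mathbf x$, $\boldsymbol\sigma=\mathbf x\mathbf s^*/\mu$ and $\mathbf y^*=\boldsymbol\xi-\mathbf e$. Then $A\mathbf y^*=\boldsymbol\sigma-\mathbf u$ and
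$$\mathbf y^*(A\mathbf y^*)=(\mathbf e/4+\mathbf u)-(\boldsymbol\xi\mathbf u+\boldsymbol\sigma).$$
Since $\mathbf e^T\mathbf u=n$, Lemma 2.2 gives $\mathbf e^T(\boldsymbol\xi\mathbf u+\boldsymbol\sigma)\le2\rho n$. Hence $\xi_i\le2\rho n/\beta\le\omega$ and $\xi_i=1/(4\sigma_i)\ge1/\omega$.

It follows that $h(\boldsymbol\xi)=-\boldsymbol\sigma$, which is (4.6). Finally, $\|\mathbf y^*\|\le\sqrt n\,\omega\le Q=R_0$. □

### 4.2. Solving the centering equation

Algorithm 1 approximately solves $A_{II}\mathbf y+f(\mathbf y)=\mathbf b$. In each block, a linear system predicts the pivot variable, and bisection corrects the prediction. A second linear system then converts a small error into a small residual.

**Algorithm 1:** SOLVE$(I,\mathbf b,\ell)$.

If $I=\emptyset$, return the empty vector. Otherwise, perform Steps 1–4 for the blocks $B=I_1,\dots,I_m$ in this order, and return $\mathbf y$.

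* **Step 1.** Let $j$ be the pivot of $B$, let $J=B\setminus\{j\}$, and let $U$ be the union of the preceding blocks. Set $\mathbf c=\mathbf b_B-A_{BU}\mathbf y_U$.
* **Step 2.** Set $H^0=(A_{BB}+E)^{-1}$, $\tau=\sqrt{H^0_{jj}}$ and $\lambda^\pm=(H^0\mathbf c)_j\pm Q^2\tau R_\ell$.
* **Step 3.** Repeat $T$ times:
  * set $z_j=(\lambda^-+\lambda^+)/2$;
  * set $\mathbf z_J=\text{SOLVE}(J,\ \mathbf c_J-A_{Jj}z_j,\ \ell+1)$;
  * if $A_{jB}\mathbf z+f(z_j)\ge c_j$, set $\lambda^+=z_j$; otherwise set $\lambda^-=z_j$.
* **Step 4.** Set $\mathbf y_B=H^0(\mathbf c+\mathbf z-f(\mathbf z))$.

**Algorithm 2:** Large-update IPA.

*Input:* $(\mathbf x,\mathbf s)=(\mathbf x^0,\mathbf s^0)\in\mathcal D(\beta)$, a dissection, $\rho$, and $\epsilon>0$.

While $\mathbf x^T\mathbf s>\epsilon$:

* **Step 1.** Form $\mathbf u$ and $A$.
* **Step 2.** Compute $\mathbf y=\text{SOLVE}(\{1,\dots,n\},\ \mathbf e/4-\mathbf u,\ 0)$.
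* **Step 3.** Replace $(\mathbf x,\mathbf s)$ by the point (4.4).

## 5. Analysis of the algorithm

Call a diagonal matrix *admissible* if its diagonal entries lie in $[1/K,K]$. The first lemma shows that $\tau$ is the right scale for the pivot variable, whichever slopes of $f$ occur.

**Lemma 5.1.** Let $j\in B$, let $D$ be admissible, and let $H^0$ and $\tau$ be as in Step 2 of Algorithm 1. Then $H=(A_{BB}+D)^{-1}$ exists, and:

(a) $\|H\|\le\Gamma$;

(b) $H_{jj}>0$, and both $\|H\mathbf e_j\|^2$ and $\|H^T\mathbf e_j\|^2$ are at most $\Gamma H_{jj}$;

(c) $\tau/Q\le\sqrt{H_{jj}}\le Q\tau$.

**Proof.** Suppose that $(A_{BB}+D)\mathbf y=\mathbf r$. Then $y_i(A_{BB}\mathbf y)_i\le(y_ir_i)^+-y_i^2/K$, so Lemma 2.2 gives
$$\|\mathbf y\|^2\le\Gamma\sum_i(y_ir_i)^+.\tag{5.1}$$
This proves nonsingularity, and (a) follows by the Cauchy–Schwarz inequality.

Taking $\mathbf r=\mathbf e_j$ gives $0<\|H\mathbf e_j\|^2\le\Gamma H_{jj}$. By (F1), the same argument applies to the transpose. This proves (b).

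The identity matrix is admissible, and $H-H^0=H(E-D)H^0$. Applying (b) to both $H$ and $H^0$, we get
$$|H_{jj}-\tau^2|\le K\Gamma\tau\sqrt{H_{jj}}.$$
Thus $v=\sqrt{H_{jj}}/\tau$ satisfies $|v-1/v|\le K\Gamma$. Therefore $\max\{v,1/v\}\le K\Gamma+1\le Q$, which is (c). □

For any index set $B$ and vector $\mathbf c$, consider
$$F(\mathbf z)=A_{BB}\mathbf z+f(\mathbf z)-\mathbf c.$$
For any two points there is an admissible $D$ such that
$$F(\mathbf z)-F(\mathbf z')=(A_{BB}+D)(\mathbf z-\mathbf z').\tag{5.2}$$
Consequently,
$$\|\mathbf z-\mathbf z'\|\le\Gamma\|F(\mathbf z)-F(\mathbf z')\|.\tag{5.3}$$
So $F$ is injective and has closed image. Its image is also open, by invariance of domain. Hence $F$ has exactly one zero $\mathbf z^*$.

The next lemma justifies bisection when the inner problems are solved inexactly.

**Lemma 5.2.** Let $J=B\setminus\{j\}$ and $\|F_J(\mathbf z)\|\le\eta$.

(a) If $F_j(\mathbf z)\ge0$, then $z_j^*\le z_j+Q^2\tau\eta$. Otherwise $z_j^*\ge z_j-Q^2\tau\eta$.

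(b) We have $\|\mathbf z-\mathbf z^*\|\le Q^2|z_j-z_j^*|/\tau+Q\eta$.

**Proof.** By (5.2), $\mathbf z-\mathbf z^*=HF(\mathbf z)$ for a matrix $H$ as in Lemma 5.1. The $j$th row gives
$$|z_j-z_j^*-H_{jj}F_j(\mathbf z)|\le\sqrt{\Gamma H_{jj}}\;\eta\le Q^2\tau\eta,\tag{5.4}$$
which proves (a). Using the first inequality of (5.4), we also obtain
$$\|\mathbf z-\mathbf z^*\|\le\sqrt{\Gamma H_{jj}}\,|F_j(\mathbf z)|+\Gamma\eta\le\sqrt{\Gamma/H_{jj}}\;|z_j-z_j^*|+2\Gamma\eta.$$
Now (b) follows from Lemma 5.1(c) and $2\Gamma\le Q$. □

**Lemma 5.3.** Let the dissection of $I$ have depth at most $d-\ell$. Suppose that the solution of $A_{II}\mathbf y+f(\mathbf y)=\mathbf b$ has norm at most $R_\ell$. Then SOLVE$(I,\mathbf b,\ell)$ returns a vector with
$$\|A_{II}\mathbf y+f(\mathbf y)-\mathbf b\|\le\eta_\ell.$$

**Proof.** We use downward induction on $\ell$. For $\ell=d$ the set $I$ is empty.

Let $\ell<d$. We show, block by block, that the residual on each block has norm at most $\eta_\ell/Q$. Later blocks do not affect this residual. Since $m\le n\le Q$, this suffices. Let $B$ be the current block, and define $F$ and $\mathbf z^*$ using the vector $\mathbf c$ of Step 1.

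*Size of the block solution.* Extend the values computed so far by solving the remaining blocks exactly. The resulting vector has residual at most $\eta_\ell$, and its restriction to $B$ is $\mathbf z^*$. Inequality (5.3), applied on $I$, gives
$$\|\mathbf z^*\|\le R_\ell+\Gamma\eta_\ell\le QR_\ell.$$

*The prediction.* The function $v\mapsto v-f(v)$ is $K$-Lipschitz and vanishes at zero. Moreover,
$$\mathbf z^*=H^0(\mathbf c+\mathbf z^*-f(\mathbf z^*)).\tag{5.5}$$
By Lemma 5.1(b),
$$|z_j^*-(H^0\mathbf c)_j|\le\sqrt\Gamma\,\tau KQR_\ell\le Q^2\tau R_\ell.$$
Thus the initial interval $[\lambda^-,\lambda^+]$ contains $z_j^*$.

*The recursive calls.* Every trial value satisfies $|z_j-z_j^*|\le2Q^2\tau R_\ell$. By Lemma 5.2(b) with $\eta=0$, the exact solution of the corresponding problem on $J$ has norm at most
$$QR_\ell+2Q^4R_\ell\le R_{\ell+1}.$$
The induction hypothesis therefore applies. Every recursive call gives $\|F_J(\mathbf z)\|\le\eta$, where $\eta=\eta_{\ell+1}$.

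*The bisection.* By Lemma 5.2(a), Step 3 preserves
$$\lambda^--Q^2\tau\eta\le z_j^*\le\lambda^++Q^2\tau\eta.$$
By (4.3), the last trial value satisfies
$$|z_j-z_j^*|\le Q^2\tau(2^{1-T}R_\ell+\eta)\le3Q^2\tau\eta.$$
Lemma 5.2(b) now gives $\|\mathbf z-\mathbf z^*\|\le4Q^4\eta$. The scale $\tau$ has cancelled.

*The final correction.* Comparing Step 4 with (5.5), we obtain $\|\mathbf y_B-\mathbf z^*\|\le\Gamma K\|\mathbf z-\mathbf z^*\|$. Hence $\|\mathbf y_B-\mathbf z\|\le Q\|\mathbf z-\mathbf z^*\|$. Step 4 also gives
$$F(\mathbf y_B)=(\mathbf z-f(\mathbf z))-(\mathbf y_B-f(\mathbf y_B)).$$
Therefore
$$\|F(\mathbf y_B)\|\le4KQ^5\eta\le Q^7\eta=\eta_\ell/Q.\qquad\square$$

**Theorem 5.4.** Let $M$ be a $P_*(\kappa)$-matrix with a given dissection of depth $d$. Let $\rho\ge1+4\kappa$ and $(\mathbf x^0,\mathbf s^0)\in\mathcal D(\beta)$. Then all iterates of Algorithm 2 lie in $\mathcal D(\beta)$, and each iteration at least halves the duality gap. An iteration takes $O(dn^3+n^2T^d)$ arithmetic operations, square roots included. For fixed $\beta$ and $\rho=1+4\kappa$, we have $T=O(d\log(n+\kappa))$.

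**Proof.** By Lemmas 4.1 and 5.3, the residual $\mathbf r=\mathbf u+A\mathbf y+h(\mathbf e+\mathbf y)$ of (4.6) has norm at most $\eta_0$. By (5.3),
$$\|\mathbf y-\mathbf y^*\|\le\Gamma\eta_0\le1/(2\omega).$$
So every $1+y_i$ lies in $[1/(2\omega),2\omega]$. Equation (4.5) then gives
$$\left|\frac{x_i's_i'}{\mu}-\frac14\right|=|(1+y_i)r_i|\le2\omega\eta_0\le\frac{1-\beta}{8}.$$
Thus the new point is positive, and its average gap is at most $3\mu/8$. The ratio of its smallest product to its largest is at least $(1+\beta)/(3-\beta)\ge\beta$. Hence it belongs to $\mathcal D(\beta)$.

The blocks at one level of the dissection are disjoint. The matrices $H^0$ can therefore be computed once per iteration, in $O(dn^3)$ operations. A block $B$ at level $\ell$ is processed $T^\ell$ times. Apart from recursive calls, each visit costs $O(n|B|+T|B|)$. Summing over the blocks and over $\ell<d$ gives $O(n^2T^d)$. The estimate for $T$ follows from (4.1) and (4.2). □

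Together with Lemma 3.2, this gives the following.

**Corollary 5.5.** Fix $\beta$. Let $M$ be a $P_*(\kappa)$-matrix of fixed treewidth, or of fixed half-bandwidth on one side. Let $(\mathbf x^0,\mathbf s^0)\in\mathcal D(\beta)$ have gap larger than $\epsilon$. Then Algorithm 2 with $\rho=1+4\kappa$ reaches $\mathbf x^T\mathbf s\le\epsilon$ in
$$n^{O(\log\log(n+\kappa))}\left\lceil\log_2\frac{(\mathbf x^0)^T\mathbf s^0}{\epsilon}\right\rceil$$
arithmetic operations.

## 6. Extension to unknown handicap and exact solutions

If $M$ is sufficient but its handicap is unknown, start with $\rho=2$. Accept a new point only if it lies in $\mathcal D(\beta)$ and halves the gap. Otherwise replace $\rho$ by $\rho^2$ and repeat the iteration. This adapts the doubling rule of [6,7].

**Proposition 6.1.** This variant rejects at most $\lceil\log_2\log_2(2+4\hat\kappa(M))\rceil$ points. For fixed $\beta$, it has $T=O(d\log(n+\hat\kappa(M)))$ throughout.

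**Proof.** The quantities $H^0$ and $\tau$ do not depend on $\rho$, so every step is defined. By Theorem 5.4, no rejection occurs once $\rho\ge1+4\hat\kappa(M)$. Thus $\rho\le(2+4\hat\kappa(M))^2$ throughout. □

We now turn to the Turing model. Let $L\ge n^2$ be the binary encoding length of the integer data $(M,\mathbf q)$. All minors of $[M,\mathbf q]$ are at most $2^L$ in absolute value. We apply the same recursion directly to a regularized LCP.

**Theorem 6.2.** Given integer data $(M,\mathbf q)$ and a dissection of depth $d$, a deterministic algorithm does one of the following in time $L^{O(d)}$ and polynomial space:

(i) it finds a solution of $LCP(M,\mathbf q)$;

(ii) it correctly reports that $\mathcal F=\emptyset$;

(iii) it correctly reports that $M$ is not sufficient.

**Proof.** Case (ii) is decided by linear programming. Assume that $\mathcal F\ne\emptyset$ and, for the moment, that $M$ is sufficient. Put
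$$k=2^{n+L+1},\qquad N=kM+E,\qquad\mathbf p=k\mathbf q.$$
By (F3) and (F4), $N$ is a $P$-matrix. Let $\Delta=2^{O(nL)}$ be an integer bound on the absolute values of the minors of $[N,\mathbf p]$.

*The recursion.* We solve $LCP(N,\mathbf p)$ block by block, substituting the values already found. In a block $B$ with pivot $j$, fix $x_j=\lambda$ and solve the LCP on $B\setminus\{j\}$ recursively. Let $g(\lambda)$ be the resulting slack in row $j$.

The function $g$ is strictly increasing. Indeed, compare the points obtained from two different values of $\lambda$. Complementarity gives $(x_i-x_i')(s_i-s_i')\le0$ for every $i\in B\setminus\{j\}$. By (F4), the product at $j$ is positive.

Let $x_j^*$ be the pivot value in the solution of the block. Either $g(x_j^*)=0$, or $x_j^*=0$ and $g(0)\ge0$. Hence, for $\lambda\ge0$,
$$x_j^*\le\lambda\iff g(\lambda)\ge0.\tag{6.1}$$

*Sizes of the numbers.* Let $\Pi$ be the set of pivots fixed by the enclosing calls. Let $\gamma$ be a common denominator of their values, and put $G=\gamma(1+\sum_{\pi\in\Pi}x_\pi)$. Initially $\gamma=G=1$.

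Let $I'$ consist of $B$ and all preceding blocks of the current and enclosing calls. The rows in $I'$ have nonzero entries only in the columns $I'\cup\Pi$. So $x_j^*$ is a component of the solution of
$$LCP(N_{I'I'},\ \mathbf p_{I'}+N_{I'\Pi}\mathbf x_\Pi).$$
By Cramer's rule, $\gamma x_j^*$ lies in $[0,\Delta G]$ and has denominator at most $\Delta$.

Using (6.1), bisect for $\gamma x_j^*$ in $[0,2^a]$, where $\Delta G\le2^a<2\Delta G$. Stop as soon as the interval is shorter than $\Delta^{-2}$. It then contains only one fraction with denominator at most $\Delta$, which continued fractions find in polynomial time [21]. One more recursive call, with $\lambda=x_j^*$, completes the block.

In each recursive call, $\gamma$ is multiplied by at most $2\Delta^2$, and $G$ by at most $2\Delta^2(1+2\Delta)\le6\Delta^3$. Thus $G\le(6\Delta^3)^d$ throughout. All numbers have polynomial length, and each visit to a block makes $O(d\log\Delta)=O(dnL)$ recursive calls. Since $d\le n\le L$, the total time is $L^{O(d)}$ and the space is polynomial.

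*Removing the regularization.* The computed vector solves $LCP(M+\delta E,\mathbf q)$ for $\delta=1/k$. Let $S$ be its support. Define $\mathbf x(\delta)$ by
$$\mathbf x_S(\delta)=-(M_{SS}+\delta E)^{-1}\mathbf q_S,$$
with all other components zero.

The components of $\mathbf x_S(\delta)$, and the slacks outside $S$, are signed ratios of minors of $[M+\delta E,\mathbf q]$. These minors are integer polynomials in $\delta$, with coefficients at most $2^{n+L}$ in absolute value. A nonzero polynomial of this kind has no root in $(0,1/k]$, because its lowest nonzero term dominates there. Therefore $\mathbf x(\delta)$ solves the regularized LCP for every $\delta\in(0,1/k]$.

By (F3), the original LCP has a solution $\bar{\mathbf x}$. Write $\mathbf x=\mathbf x(\delta)$. Complementarity of both points gives
$$(\mathbf x-\bar{\mathbf x})\big(M(\mathbf x-\bar{\mathbf x})\big)\le-\delta\,\mathbf x(\mathbf x-\bar{\mathbf x})\le\frac\delta2(\bar{\mathbf x}^2-\mathbf x^2).$$
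By Lemma 2.2,
$$\|\mathbf x(\delta)\|^2\le(1+4\hat\kappa(M))\|\bar{\mathbf x}\|^2.$$
A bounded rational function has a limit as $\delta\downarrow0$, and by continuity this limit solves $LCP(M,\mathbf q)$. We compute the polynomials by interpolation and read the limit from their lowest nonzero terms.

*Arbitrary matrices.* Run the same procedure within the time and space bounds above, and check its output. If a step fails, a bound is exceeded, or the output is not a solution, report (iii). □

**Corollary 6.3.** A sufficient LCP with integer data can be solved, or shown to be infeasible:

(a) in time $L^{O(t\log n)}$, if the half-bandwidth on one side is at most $t$, where $t\ge1$;

(b) in time $L^{O(\log n)}$, if the treewidth is fixed;

(c) in time $L^{O(\sqrt n)}$, if the graph is planar;

(d) in polynomial time, if the cycle rank is fixed.

**Proof.** Combine Lemma 3.2 and Theorem 6.2. □

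## 7. Special matrices

Csizmadia's matrix $C_n$ has ones on the diagonal, $-1$ below it and zeros above it. It has a dissection of depth one. It also satisfies
$$C_n+C_n^T=3E-\mathbf e\mathbf e^T,$$
so its symmetric part has at most one negative eigenvalue. This second property alone makes a sufficient LCP tractable, even when the matrix has no zero entries.

**Theorem 7.1.** Let $(M,\mathbf q)$ be integer and $M$ sufficient. If $M+M^T$ has at most one negative eigenvalue, then $LCP(M,\mathbf q)$ can be solved, or shown to be infeasible, in polynomial time.

**Proof.** Put $W=M+M^T$. If $W$ is positive semidefinite, the LCP is monotone and is solvable in polynomial time [22].

Otherwise, symmetric Gaussian elimination gives a rational vector $\mathbf v$ with $\mathbf v^TW\mathbf v<0$. By the law of inertia,
$$W-\frac{(W\mathbf v)(W\mathbf v)^T}{\mathbf v^TW\mathbf v}$$
is positive semidefinite. After multiplying $M$ and $\mathbf q$ by a positive integer, we can thus write $M=M'+\mathbf a\mathbf b^T$. Here $M'$ is monotone, and all data are integers of polynomial length.

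Define $k$, $N$, $\mathbf p$ and $\Delta$ as in the proof of Theorem 6.2. By that proof, it is enough to find the solution $\mathbf x^*$ of $LCP(N,\mathbf p)$.

Put $N'=kM'+E$. Let $\mathbf x(\lambda)$ solve the monotone problem $LCP(N',\mathbf p+k\lambda\mathbf a)$, and define
$$g(\lambda)=\lambda-\mathbf b^T\mathbf x(\lambda).$$
By (F4), $g$ is continuous and piecewise linear. On a piece with basis $S$, its slope is
$$1+k\,\mathbf b_S^T(N'_{SS})^{-1}\mathbf a_S=\frac{\det N_{SS}}{\det N'_{SS}}>0.$$
Its unique zero is $\lambda^*=\mathbf b^T\mathbf x^*$, and $\mathbf x(\lambda^*)=\mathbf x^*$.

The number $\lambda^*$ has denominator at most $\Delta$ and absolute value at most $\Delta\sum_i|b_i|$. Bisection and continued fractions find it by solving polynomially many monotone LCPs of polynomial length. □

Our classes are not covered by rescaling. For integers $\alpha\ge3$, consider
$$M_\alpha=\begin{pmatrix}1&\alpha&-1\\-\alpha&\alpha&\alpha^2\\ \alpha&-1&1\end{pmatrix}.$$
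This is a row rescaling of the matrix in [9, Proposition 1.6]. It is therefore sufficient, and its optimized handicap is at least $(\alpha-3)/8$. The same lower bound holds for every banded sufficient matrix that contains $M_\alpha$ as a principal submatrix. The leading $2\times2$ block of $M_\alpha+M_\alpha^T$ is positive definite, so $M_\alpha$ also satisfies the hypothesis of Theorem 7.1.

The zero pattern alone does not make an LCP easy. For $P_0$-matrices the problem is NP-hard already at depth one (compare [2, Section 3.4]). To see this, take variables $z_i$ with identically zero slacks, and variables $v_i$ with slacks $v_i-2z_i+1$. Then $v_i=(2z_i-1)^+$. Further rows, whose own variables have zero columns, impose
$$v_i\ge z_i,\qquad z_i\le1,\qquad\sum_ia_iz_i=b.$$
The first two conditions force $z_i\in\{0,1\}$, so the LCP encodes subset sum. Its matrix is lower triangular with diagonal entries in $\{0,1\}$.

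## 8. Conclusions and further research

We gave an IPA whose work depends on the handicap only through a power of its logarithm, with the depth of a dissection as the exponent. The exact variant solves sufficient LCPs of fixed half-bandwidth or fixed treewidth in quasi-polynomial time. Two classes containing Csizmadia's matrix are solvable in polynomial time, although their optimized handicap is unbounded. These are worst-case bounds, and we make no claim about practical efficiency.

Our result falls short of the polynomial bound asked for in [10]. The loss arises because each subproblem is solved again for every trial value of the enclosing pivots. A polynomial algorithm along these lines would have to share work between these calls.

It would also be interesting to extend Theorem 7.1 to any fixed number of negative eigenvalues. The proof cannot simply be iterated, because the intermediate rank-one updates need not be $P_0$-matrices.
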